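# On the limit cycle of two TCP flows under Shortest Queue First: a short proof of a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The way TCP flows share a link depends on the scheduler that serves them. In a fluid model with two flows, constant round-trip times and instantaneous loss detection, Carofiglio and Muscariello found that Shortest Queue First (SQF) produces a limit cycle in which the flows are served in turn. We give a short proof based on one scalar recurrence and two elementary inequalities. The original statement is not exact as printed, so we prove a corrected one. If each bandwidth-delay product is at least two packets, then exactly one cycle exists among the solutions whose queue ties are eventually isolated, and it attracts all of them exponentially fast. We show that neither restriction can simply be dropped. On the cycle, each flow restarts from a positive but exponentially small rate. Setting these rates to zero gives the original period and throughputs. We also prove global convergence for Longest Queue First and Fair Queuing in the same model.

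## 1 Introduction

### 1.1 TCP and per-flow scheduling

A per-flow scheduler keeps one virtual queue for each flow in a shared memory. When the memory is full, packets are dropped from the longest queue. Carofiglio and Muscariello [1] modeled long-lived TCP flows under three such schedulers:

- *Fair Queuing* (FQ), which shares the link max-min fairly;
- *Longest Queue First* (LQF), which serves the flow that suffers the drops;
- *Shortest Queue First* (SQF), which serves the flow that is spared.

Under the first two, the rates settle at an equilibrium. Under SQF, one flow accelerates while the other is throttled, and the flows exchange roles when their queues meet. The main result of [1], Lemma 5.1, states that for two flows this alternation tends to a unique limit cycle, and it describes that cycle.

### 1.2 Previous analyses

The only earlier proof of this result that we know is the one in [1]; all our comparisons refer to the arXiv version. It integrates each service phase with error functions and describes the cycle through an infinite composition of the resulting maps. An appendix then studies two coupled sequences of restart rates. We take from [1] the model, the reduction to a full buffer, and the idea of observing the system when the queues meet.

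SQF has also been studied as a way to protect audio and video traffic [2], and as a queueing system with Poisson input and no rate control [3].

Our tools are standard. Contraction of a return map was used for switched servers by Chase, Serrano and Ramadge [4], and for AIMD cycles by Avrachenkov, Ayesta and Piunovskiy [5]. We treat the throttled flow by the classical reciprocal substitution for Bernoulli equations. The Lyapunov function for LQF is of the kind introduced by Kelly, Maulloo and Tan [6].

### 1.3 Contribution

We attach one number to each service phase, its *amplitude*. Successive amplitudes obey a three-term recurrence involving an integral $I(a)$, which the proof never evaluates. When both bandwidth-delay products are at least two packets, two inequalities suffice:

- $I(a)>4a$ forces the amplitudes above $1/2$;
- $I'<I+I^2$ makes the recurrence a contraction there.

Existence, uniqueness and convergence then follow together.

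Lemma 5.1 of [1] cannot be proved literally, for three reasons established below. The restart rates are not zero. An equilibrium with permanently equal queues coexists with the cycle. For small bandwidth-delay products, no alternating cycle exists. Theorem 3.1 is the corrected statement. Its two hypotheses make precise what the proof in [1] already uses: a large capacity, and an exchange of roles whenever the queues meet.

Sec. 2 recalls the model. Sec. 3 treats SQF, then LQF and FQ. Sec. 4 discusses the corrections. The proof of Theorem 3.1 uses neither the appendices nor any result of [1].

## 2 Fluid Model

### 2.1 Assumptions

Two flows share a link of capacity $C$ and a buffer of size $B>0$, with data counted in packets. As in [1, Sec. 5], round-trip times are constant and losses are detected instantly. Throughout, $\{k,j\}=\{1,2\}$.

| Symbol | Meaning |
|---|---|
| $R_k$, $\alpha_k=1/R_k^2$ | round-trip time and additive increase of flow $k$ |
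| $A_k$, $D_k$, $L_k$ | its sending, departure and loss rates |
| $Q_k$ | its virtual queue |
| $A$, $L$, $Q$ | the sums over both flows |

A *tie* is a time at which $Q_1=Q_2$.

### 2.2 Source equations

The system is

$$
\dot A_k=\alpha_k\Big(\mathbf 1_{\{Q=0\}}+\frac{D_k}{C}\mathbf 1_{\{Q>0\}}\Big)-\theta A_kL_k,
\qquad
\dot Q_k=A_k-D_k-L_k. \tag{1}
$$

The model of [1] has $\theta=1/2$. We allow any $\theta>0$.

There are no losses while $Q<B$. When $Q=B$, a strictly longer queue loses at rate $(A-C)^+$ and the other loses nothing. At a tie with $Q=B$, the losses are $L_k=(A_k-D_k)^+$.

### 2.3 Queue disciplines

The departure rates are nonnegative and satisfy $D_1+D_2\le C$, with equality when $Q>0$. For $Q>0$ they are chosen as follows.

- **SQF:** $D_k=C$ if $Q_k<Q_j$, and $D_k=CA_k/A$ at a tie.
- **LQF:** $D_k=C$ if $Q_k>Q_j$, and $D_k=CA_k/A$ at a tie.
- **FQ:** if $A\ge C$, the slower flow $k$ gets $\min(A_k,C/2)$ and the other gets the rest. If $A<C$, each flow gets at least its sending rate.

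In all three cases $L=(A-C)^+\mathbf 1_{\{Q=B\}}$. As in [1], no boundary condition is imposed on an individual virtual queue (see Observation 3.2).

A *solution* is a locally absolutely continuous trajectory on $[0,\infty)$, with $0\le Q\le B$ and positive initial rates, that satisfies (1) almost everywhere. Its rates stay positive, because $\dot A_k\ge-\theta AA_k$.

A solution is *switching* if its ties are eventually isolated, that is, if beyond some time each bounded interval contains only finitely many ties.

## 3 Analytical results

We measure rates in units of $C$, time in units of $1/(\theta C)$, and queues in units of $1/\theta$. This gives

$$C=\theta=1,$$

with $\alpha_k$ now standing for $1/(\theta C^2R_k^2)$ and $B$ for $\theta B$. For $\theta=1/2$, the condition $\alpha_k\le 1/2$ therefore means $CR_k\ge2$. We call a state *saturated* if $Q=B$ and $A\ge1$.

### 3.1 Shortest Queue First (SQF)

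For $0<a\le1$ and $b>-1$, put

$$
\tau_k(a)=\frac{2a}{\alpha_k},\qquad
q(t)=\frac{\alpha_kt^2}{2}-at,\qquad
I_k(a)=\int_0^{\tau_k(a)}e^{-q(t)}\,dt,
$$

and define $F_k(a,b)<1$ by

$$
\frac1{1-F_k(a,b)}=\frac1{1+b}+I_k(a). \tag{2}
$$

The parabola $q$ vanishes at $0$ and at $\tau_k(a)$. It is negative between them and symmetric about their midpoint.

*Phase $A_k^{ON}$ with parameters $(a,b)$* is the following trajectory on $0\le t\le\tau_k(a)$:

$$
A_k=1-a+\alpha_kt,\quad
A_j=\frac{e^{-q(t)}}{\frac1{1+b}+\int_0^te^{-q(s)}ds},\quad
Q_k=\frac B2+q(t),\quad Q_j=\frac B2-q(t). \tag{3}
$$

It runs from one tie to the next, and it takes $(A_k,A_j)$ from $(1-a,\,1+b)$ to $(1+a,\,1-F_k(a,b))$. We call $a$ its *amplitude*.

**Theorem 3.1.** *Consider (1) under SQF, with $\alpha_1,\alpha_2\le1/2$.*

1. *Up to a time shift, there is exactly one periodic switching solution. It alternates phase $A_1^{ON}$ with parameters $(u_1,u_2)$ and phase $A_2^{ON}$ with parameters $(u_2,u_1)$, where $(u_1,u_2)$ is the unique point of $[1/2,1]^2$ satisfying*
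$$u_1=F_2(u_2,u_1),\qquad u_2=F_1(u_1,u_2). \tag{4}$$
*Its period is $T=2u_1/\alpha_1+2u_2/\alpha_2$.*
2. *Every switching solution converges exponentially fast to a time shift of this cycle.*
3. *The restart rates $\epsilon_j=1-u_j$ satisfy $0<\epsilon_j<\alpha_ke^{-1/(12\alpha_k)}$.*

*Proof.* There are four steps. The first two do not use the bound on the $\alpha_k$, and the first holds for all three disciplines.

**1) The system saturates.** Whenever $L=0$, we have $\dot A\ge\min(\alpha_1,\alpha_2)$. This applies when $A\le1$, so $A$ is eventually at least $1$ and never falls below $1$ again. From then on, $\dot Q\ge A-1-L\ge0$. If $Q$ never reached $B$, then $L$ would stay zero, so $A$ and hence $Q$ would tend to infinity. Thus every solution becomes saturated and remains so.

**2) The amplitudes obey a recurrence.** On a saturated interval with $Q_k<Q_j$, system (1) reads

$$
\dot A_k=\alpha_k,\qquad \dot Q_k=A_k-1,\qquad \dot A_j=-A_j\,(A_j+\dot Q_k).
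$$

The interval is bounded, since otherwise $Q_k\to\infty$. The last equation is equivalent to

$$\frac{d}{dt}\,\frac{e^{-Q_k}}{A_j}=e^{-Q_k}.$$

Between consecutive ties the solution is therefore given by (3), and $Q_k<B/2$ forces $a>0$. Conversely, (3) solves (1) whenever it starts with $A\ge1$, because it satisfies $\dot A=\alpha_k-A_j(A-1)$ and so keeps $A\ge1$.

A phase ends with $A_k>1$, so the next phase must serve flow $j$. Hence a switching solution is eventually a sequence of alternating phases. Let $k_n$ be the flow served in phase $n\ge0$, and let $a_n\in(0,1)$ be its amplitude. Then $a_{n+1}=F_{k_n}(a_n,a_{n-1})$ for $n\ge1$, that is,

$$
\frac1{1-a_{n+1}}=\frac1{1+a_{n-1}}+I_{k_n}(a_n). \tag{5}
$$

The phases fill a half-line, so $\sum_n a_n=\infty$.

**3) The amplitudes pass $1/2$ and stay above it.** Since $q<0$ inside a phase,

$$I_k(a)>\tau_k(a)\ge4a. \tag{6}$$

With $1/(1+b)\ge1-b$, the recurrence gives

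$$\frac1{1-a_{n+1}}>1-a_{n-1}+4a_n. \tag{7}$$

Suppose that all $a_n\le1/2$. Since $1/(1-a)\le1+2a$ on $[0,1/2]$, we get $4a_n<a_{n-1}+2a_{n+1}$. Summing over $1\le n\le m$ yields

$$a_1+\dots+a_m<a_0+2a_{m+1}\le 3/2,$$

which contradicts $\sum_n a_n=\infty$. So some amplitude exceeds $1/2$. All later ones do too, because (2) and (6) give

$$1/2<F_k(a,b)<1\qquad\text{whenever } a\ge1/2. \tag{8}$$

**4) Above $1/2$ the recurrence contracts.** Let $a,b\in[1/2,1]$, and write $I=I_k(a)$, $\tau=\tau_k(a)$ and $p=1/(1+b)\ge1/2$. By (6), $I>\tau\ge2$. Differentiating the integral and using the symmetry of $q$, we obtain

$$
0<I'=\frac{\tau}{a}+\int_0^\tau te^{-q(t)}dt=\frac\tau a+\frac{\tau I}{2}<2I+\frac{I^2}2<I+I^2. \tag{9}
$$

Since $F_k=1-1/(p+I)$, it follows that

$$
|\partial_aF_k|+|\partial_bF_k|=\frac{I'+p^2}{I^2+2pI+p^2}<1.
$$

By compactness, $F_1$ and $F_2$ are $\rho$-Lipschitz on $[1/2,1]^2$ for the maximum norm, with some $\rho<1$. Together with (8), this makes the right-hand side of (4) a contraction of the square into itself. So (4) has a unique solution there, and the two corresponding phases join into a periodic switching solution.

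For any switching solution, the errors $e_n=|a_n-u_{k_n}|$ eventually satisfy

$$e_{n+1}\le\rho\max(e_n,e_{n-1}),$$

so $e_n=O(\rho^{n/2})$. The errors in the phase durations are $2e_n/\alpha_{k_n}$. Summing their tails shows that phase $n$ starts within $O(\rho^{n/2})$ of the corresponding phase of a fixed time shift of the cycle. As (3) is smooth in $(a,b,t)$, claim 2 follows.

If the solution is periodic, then $e_n$ is periodic and tends to zero, so it vanishes. This completes claim 1.

Finally, $-q$ has mean $a^2/(3\alpha_k)$ over a phase. By (2), (4) and Jensen's inequality,

$$
\frac1{\epsilon_j}>I_k(u_k)\ge\frac{2u_k}{\alpha_k}\,e^{u_k^2/(3\alpha_k)}\ge\frac{e^{1/(12\alpha_k)}}{\alpha_k},
$$

which is claim 3. ∎

**Observation 3.2.** During a phase, the served queue has minimum $B/2-a^2/(2\alpha_k)$. Both queues therefore stay positive from the first saturated tie onward if $B\ge\max_k1/\alpha_k$. In the original units this reads $B\ge C^2\max_kR_k^2$, which is also the condition for the queues in the cycle of [1] to be nonnegative. The theorem holds for the equations with any $B>0$. A physical model of smaller buffers would need a boundary condition at $Q_k=0$.

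**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, put $T_k=2u_k/\alpha_k$. Along every switching solution, the long-run mean throughput, queue and sending rate of flow $k$ are*

$$
\overline X_k=\frac{T_k}{T},\qquad
\overline Q_k=\frac B2+\frac{\alpha_jT_j^3-\alpha_kT_k^3}{12\,T},\qquad
\overline A_k=\overline X_k+\frac1T\log\big(1+(1+u_k)I_j(u_j)\big).
$$

*Proof.* See Appendix C. ∎

**Observation 3.4.** To compare with [1], replace $\epsilon_1,\epsilon_2$ by zero and return to the original units. The served rate becomes $\alpha_kt$, its phase lasts $2C/\alpha_k$, and

$$
T=2C\Big(\frac1{\alpha_1}+\frac1{\alpha_2}\Big),\qquad
\overline X_k=\frac{\alpha_j\,C}{\alpha_1+\alpha_2},\qquad
\overline Q_k=\frac B2+\frac{C^2(\alpha_k-\alpha_j)}{3\alpha_1\alpha_2},
$$

$$
\overline A_k=\overline X_k+\frac1{\theta T}\log\left(1+2C\sqrt{\frac{2\pi\theta}{\alpha_j}}\;e^{\theta C^2/(2\alpha_j)}\operatorname{erf}\Big(C\sqrt{\frac{\theta}{2\alpha_j}}\Big)\right).
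$$

The first line agrees with Lemma 5.1, Corollary 5.3 and Appendix C of [1], respectively. The decay profiles and mean sending rates printed in [1] correspond to $\theta=1$, although its differential equation has $\theta=1/2$. The formulas above cover both values.

For fixed $R_1,R_2,\theta$, the replacement causes errors that are exponentially small in $C^2$. This follows from claim 3, because the derivatives of these quantities in $u_1,u_2$ grow at most polynomially in $C$. For the logarithm, use $I'/I\le2+\tau/2$, which follows from (9).

### 3.2 Longest Queue First (LQF)

**Lemma 3.5.** *Under LQF, for any $\alpha_1,\alpha_2>0$, every solution converges to the equilibrium*

$$
Q_k=\frac B2,\qquad D_k=\frac{\alpha_k}{\alpha_1+\alpha_2},\qquad
A_k=D_k\,\frac{1+\sqrt{1+4(\alpha_1+\alpha_2)}}2.
$$

*Proof.* After saturation, a strictly shorter queue has neither service nor losses, so it grows at a constant positive rate. A tie is therefore reached and never left. During a saturated tie,

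$$
\dot Q_k=0,\qquad \dot A_k=\frac{A_k}{A}\big(\alpha_k-A_k(A-1)\big). \tag{10}
$$

Thus $\dot A_k=(A_k^2/A)\,\partial V/\partial A_k$, where

$$V=\alpha_1\log A_1+\alpha_2\log A_2-\tfrac12(A-1)^2.$$

On the open positive quadrant, $V$ is strictly concave and has compact superlevel sets. Along (10), $\dot V>0$ except at the unique maximizer, so the rates converge to that point by Lyapunov's theorem. There $A_k(A-1)=\alpha_k$ for both flows, which gives the stated values. ∎

### 3.3 Fair Queuing (FQ)

**Lemma 3.6.** *Under FQ, for any $\alpha_1,\alpha_2>0$, every solution converges to the equilibrium*

$$
Q_k=\frac B2,\qquad D_k=\frac12,\qquad A_k=\frac{1+\sqrt{1+8\alpha_k}}4.
$$

*Proof.* After saturation, $\min(A_k,1/2)\le D_k\le A_k$. A strictly shorter queue has no losses and so cannot decrease. Hence a tie is permanent. If no tie occurred, the flow with the shorter queue would satisfy $\dot A_k\ge\alpha_k\min(A_k,1/2)$ forever, and its rate and queue would diverge.

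During the tie, a rate below $1/2$ obeys $\dot A_k=\alpha_kA_k$. So both rates are eventually at least $1/2$. From then on $\dot A_k=\alpha_k/2-A_k(A_k-1/2)$, and $A_k$ converges monotonically to the positive zero of the right-hand side. ∎

In the original units, with $\theta=1/2$, this rate is $\frac C4\big(1+\sqrt{1+16\alpha_k/C^2}\big)$. Lemma 5.5 of [1] prints $4$ in place of $16$, but its equation (19) gives $16$.

## 4 Discussion and Conclusions

Theorem 3.1 departs from Lemma 5.1 of [1] in three respects, besides the value of $\theta$ noted in Observation 3.4.

***Restart rates.*** A positive rate never reaches zero, so the cycle printed in [1] is not an exact solution. Appendix B of [1] derives a bound $\epsilon_{i+1}\le K(\epsilon_i+2C)$, with $K<1$, for successive restart rates. This yields $\limsup\epsilon_i\le2CK/(1-K)$, but not a zero limit. The correction is tiny in practice. At 10 Mb/s, with 1500-byte packets and round-trip times of 20 and 50 ms, claim 3 puts both restart rates below $10^{-7}C$.

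***Ties.*** SQF and LQF coincide at a tie, so the equilibrium of Lemma 3.5 also solves the SQF equations. Uniqueness thus needs a restriction such as the one to switching solutions. This restriction concerns only how ties are resolved. When $\alpha_1,\alpha_2\le1/2$, every initial segment of a solution extends to a switching solution (Appendix A).

***Capacity.*** For $\theta=1/2$, there is no periodic switching solution if both $CR_k\le\sqrt2$ (Appendix B). Our hypothesis that both $CR_k\ge2$ is an explicit form of the assumption $C\gg1$ made in Appendix B of [1].

We do not settle the parameters outside these two ranges, and we do not treat the extensions in [1] to more flows or to UDP traffic.

## Appendix A. Auxiliary result 1

**Proposition A.1.** *Under SQF with $\alpha_1,\alpha_2\le1/2$, every solution has arbitrarily late saturated ties, and a switching solution starts from every saturated tie.*

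*Proof.* The first assertion follows from steps 1 and 2 of the proof of Theorem 3.1.

From a saturated tie, follow (10). This preserves $A\ge1$ and solves the SQF equations. Since $A_1^2+A_2^2\ge A^2/2$, we have

$$\dot A\le\tfrac12-\tfrac12A(A-1),$$

which is at most $-1/2$ while $A\ge2$. So $A<2$ after a finite time, possibly zero.

At that time, write the smaller rate as $1-a_0$ and the other as $1+a_{-1}$. Then $a_0>0$ and $a_{-1}<a_0$. Serve the slower flow, and continue with alternating phases (3). If $a_{n-1}\le a_n$ and $0<a_n\le1/2$, then (7) gives

$$\frac1{1-a_{n+1}}>1+3a_n\ge\frac1{1-a_n},$$

so $a_{n+1}>a_n$. Together with (8), this shows by induction that $a_n\ge\min(a_0,1/2)$ for all $n\ge0$. Every phase is therefore defined, and the durations are bounded away from zero. ∎

## Appendix B. Auxiliary result 2

**Proposition B.1.** *Under SQF with $\alpha_1,\alpha_2\ge1$, there is no periodic switching solution.*

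*Proof.* Summing (5) over one period of such a solution would give

$$\sum_n I_{k_n}(a_n)=\sum_n\Big(\frac1{1-a_n}-\frac1{1+a_n}\Big)=\sum_n\frac{2a_n}{1-a_n^2}.$$

But $\tau_k(a)\le2a$ and $-q\le a^2/2$, so $I_k(a)\le2ae^{a^2/2}<2a/(1-a^2)$ for $0<a<1$. ∎

## Appendix C. Proof of Corollary 3.3

The phase parameters converge, so it suffices to average over the cycle. Flow $k$ is served at rate $1$ for a time $T_k$ and is not served otherwise, which gives $\overline X_k$.

The integral of $Q_k-B/2$ is $-\alpha_kT_k^3/12$ over phase $A_k^{ON}$ and $\alpha_jT_j^3/12$ over phase $A_j^{ON}$. This gives $\overline Q_k$.

The integral of $A_k$ over phase $A_k^{ON}$ is $T_k$. In (3), the rate of the unserved flow is the logarithmic derivative of its denominator. The integral of $A_k$ over phase $A_j^{ON}$ is therefore $\log\big(1+(1+u_k)I_j(u_j)\big)$, which gives $\overline A_k$. ∎
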